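\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\title{Classification with Missing Data beyond Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazan, Livni and Mansour showed how to learn with adversarially missing attributes when the data lie in an unknown subspace and the observed attributes preserve distances up to a factor $\lambda$. We show that the subspace is not needed. On an unknown smooth manifold or finite set of metric entropy $H$, a simple kernel predicts as well as the best Lipschitz function of the complete data, agnostically and in time $\exp(\tilde O(H/\lambda))$. No fixed feature map has a better exponent, up to polylogarithmic factors. On an arbitrary set the same kernel learns noiseless labels with a margin at the same cost, but uniform approximation can fail.
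\end{abstract}

\section{Introduction}

Records with missing attributes can still be classified if the complete records are redundant. The difficulty is that the learner does not know the form of the redundancy and may never see a complete record. Moreover, the choice of missing attributes usually depends on the record: a physician orders tests according to the condition of the patient.

Hazan, Livni and Mansour \cite{HLM} gave a worst-case guarantee for this situation. They assume that the complete vectors lie in an unknown subspace of $\reals^d$, and that the projection onto the observed attributes shrinks no vector of the subspace by more than a factor $\lambda$. Under this \emph{$\lambda$-regularity} condition their kernel algorithm, KARMA, comes within $\epsilon$ of the best linear predictor on complete data. For fixed $\lambda$ it takes time $d^{O(\log 1/\epsilon)}$.

Their motivation is that data tend to lie on a low-dimensional manifold, and regularity makes sense on any set $X$. It asks that the observed part of an example be far from the corresponding part of every distant point of $X$. For instance, if $X\subseteq\{0,1\}^d$ is a code of relative distance $0.4$, then erasing any $0.3d$ attributes is regular with $\lambda=1/2$, even if $X$ spans $\reals^d$. The analysis of KARMA, however, expands a matrix inverse in a power series, and this step has no counterpart on a curved or discrete set. We therefore ask whether regularity is enough without linearity.

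{\bf We show that it is: one kernel, which knows nothing about $X$ except a few numerical parameters, competes with all Lipschitz functions of the complete data on any smooth manifold or finite set.} In more detail, the learner sees the attributes of $\xx\in X$ that belong to a set $\oo$, and a label $y$. Apart from regularity, the joint law of $(\xx,\oo,y)$ is arbitrary. For a convex Lipschitz loss $\ell$ it finds $f$ with
\[
\E\,\ell(f(\xx_\oo),y)\le \inf_{g}\E\,\ell(g(\xx),y)+O(\epsilon),
\]
where $g$ ranges over bounded Lipschitz functions on $X$. The cost is $\exp(\tilde O(H/\lambda))$. Here $H$ is essentially the logarithm of a covering number of $X$, and $\tilde O$ hides powers of the \emph{logarithms} of $d$, $1/\epsilon$, $1/\lambda$, the inverse reach and the Lipschitz constant. For constant $\lambda$ this is quasi-polynomial on manifolds of polylogarithmic dimension, with polynomially bounded volume and inverse reach, and on any set of polynomially many binary strings.

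Two lower bounds delimit the result. The exponent $H/\lambda$ is necessary, although for linear prediction on a subspace the dimension does not enter the exponent at all. Also, some smoothness is necessary for the uniform approximation behind the agnostic guarantee, although none is needed when the labels are noiseless.

\paragraph{Previous work.}
The closest work is \cite{HLM}. We take from it the model, the notion of regularity, and the plan of learning improperly with a kernel that looks only at commonly observed attributes. Our bound does not replace theirs, which is better for linear prediction on a subspace.

Nonlinear models have mostly been studied with the aim of completing or clustering the data. Eriksson, Balzano and Nowak \cite{EBN} complete data from a union of subspaces when entries are sampled at random. Charles et al.\ \cite{CJW} and Tsakiris and Vidal \cite{TV} bound the number of missing entries that sparse subspace clustering tolerates. Ongie et al.\ \cite{OWNB} lift data on an algebraic variety to a low-rank matrix, and Bi et al.\ \cite{BIM} study imputation under a manifold hypothesis. On the side of prediction, Sell, Berrett and Cannings \cite{SBC} obtain minimax rates under an ANOVA structure. Kou, Wang and Meka \cite{KWM} learn halfspaces when training attributes are erased independently and test points are complete. We know of no earlier guarantee for an unknown nonlinear set under regularity alone. In this setting an attribute may never be observed, so $X$ itself cannot be recovered. Conditions like regularity are standard in compressed sensing on manifolds and with generative models \cite{BW,BJPD}, but there the decoder knows $X$.

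For a set of $\mathrm{poly}(d)$ binary strings one can apply general tools, since consistency with a given string is a conjunction of conditions on single attributes. These tools give time $2^{\tilde O(\sqrt d)}$ in the agnostic case \cite{NS,KKMS} and $2^{\tilde O(d^{1/3})}$ in the noiseless case \cite{KS}. For constant $\lambda$ we obtain $2^{\mathrm{polylog}(d)}$ in both.

\paragraph{Why is one polynomial not enough?}
Fix $\vc\in X$, and let $t$ be the squared distance from the example to $\vc$ on the observed attributes. It is a sum of functions of single attributes, and by regularity it is within a factor $\lambda^2$ of $\|\xx-\vc\|^2$. So a polynomial in $t$ can test whether $\xx$ is $\epsilon$-close to $\vc$. By Markov's inequality for polynomials, such a test has degree $\Omega(1/\epsilon)$, which makes the running time exponential in $1/\epsilon$.

One would rather multiply $\log(1/\epsilon)$ cheap tests, one for each dyadic scale of distance. But a test of degree $k$ for a small scale grows like $t^k$ on distant points. The test for the next scale has to cancel this growth, so its degree is a multiple of $k$, and we are back to a power of $1/\epsilon$.

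Our main lemma removes this obstacle. If $X$ is covered by $N$ small balls, then each test can be modified so that it keeps its degree, keeps its exact value on all nearby examples whatever is missing from them, and grows only like $t^{\log N}$. The exponent of growth no longer depends on the degree. The proof is a Newton interpolation in which every further term is multiplied by an observed attribute that rules out half of the cover.

Several ingredients are borrowed. Halving a population by a minority coordinate is the idea behind the partial identification of Wigderson and Yehudayoff \cite{WY}. Controlling a polynomial outside its intended range by products over dyadic scales appears in Sherstov \cite{She18}. Our local charts use volume sampling \cite{DRVW} and an estimate of Avron and Boutsidis \cite{AB}.

\section{Problem Setup and Main Result}\label{sec:setup}

An example is a triple $(\xx,\oo,y)$. The vector $\xx$ belongs to an unknown subset $X$ of the unit ball of $\reals^d$, and $\oo\subseteq[d]$ is the set of observed attributes. The learner receives $y$ and the vector $\xx_\oo$, in which the attributes outside $\oo$ are replaced by $*$. Let $P_\oo$ be the projection onto the attributes in $\oo$. We assume that the pair $(\xx,\oo)$ is \emph{$\lambda$-regular}:
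\[
\|P_\oo(\xx-\xx')\|\ge\lambda\|\xx-\xx'\|\qquad\text{for all }\xx'\in X .
\]

The main result also assumes that $X$ is \emph{$\tau$-smooth of dimension $r$} (Definition~\ref{def:smooth}). This covers compact manifolds of reach $\tau$, balls in subspaces, and finite sets with minimum distance $\tau$, for which $r=0$. We compete with the class
\[
\mathcal G=\{g:X\to[-1,1]\ :\ g\text{ is }(1/\tau)\text{-Lipschitz}\}.
\]
It contains the linear predictors of norm at most one. To allow a larger Lipschitz constant one simply decreases $\tau$.

Throughout, $\lambda,\tau,\epsilon\in(0,1]$, and $\ell$ is convex and $L$-Lipschitz in its first argument. We write $N(X,\delta)$ for the covering number of $X$ at radius $\delta$, and $C$ for a sufficiently large absolute constant. The parameters of the algorithm are
\begin{equation}\label{eq:param}
\delta=\Big(\frac{\lambda\epsilon\tau}{2d}\Big)^{C},\qquad
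H\ge r+\log N(X,\delta),\qquad
\gamma=\Big\lceil\frac{C H\log^3(1/\delta)}{\lambda}\Big\rceil,\qquad
\Gamma=\Big(\frac{10d}{\delta}\Big)^{\gamma}.
\end{equation}
For a compact manifold of reach $\tau$ and volume $V$ one can take $H=O(r\log(1/\delta)+\log(2+V))$; see \cite{NSW}.

\subsection{Main Result}

\begin{theorem}[Main Result]\label{thm:main}
Let $X$ be $\tau$-smooth of dimension $r$. Consider any distribution of examples under which $(\xx,\oo)$ is almost surely $\lambda$-regular and $\E|\ell(0,y)|<\infty$. There is an algorithm, depending on $X$ only through the parameters \eqref{eq:param}, that draws
\[
m=O\Big(\frac{\Gamma^2\log(2/\beta)}{\epsilon^2}\Big)
=\exp\Big(O\Big(\frac H\lambda\log^4\frac{2d}{\lambda\epsilon\tau}\Big)\Big)\log\frac2\beta
\]
incomplete examples, runs in time $\mathrm{poly}(m)$, and with probability at least $1-\beta$ returns $f$ such that
\[
\E\,\ell(f(\xx_\oo),y)\le\inf_{g\in\mathcal G}\E\,\ell(g(\xx),y)+3L\epsilon .
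\]
\end{theorem}

For binary data the benchmark includes every classifier.

\begin{corollary}\label{cor:binary}
Let $X\subseteq\{0,1\}^d$ be an unknown set of at most $N$ strings, where $N\ge2$. Suppose that every example reveals at least a $\lambda^2$ fraction of the positions in which it differs from each other string of $X$. Then in time $N^{O(\log^4(2d/\lambda\epsilon)/\lambda)}$ one can find, with probability $0.99$, a randomized classifier on incomplete strings whose error exceeds that of the best classifier on complete strings by at most $2\epsilon$.
\end{corollary}

Both statements follow from a property of one kernel. Let $\sigma(\xx_\oo)$ be the \emph{view} of an example, obtained by rounding each observed attribute toward zero to a multiple of $\delta$. For two views set
\[
K_\gamma(\sigma,\sigma')=\Big(\frac{1+|\{i:\sigma_i=\sigma'_i\ne *\}|}{1+d}\Big)^{\gamma}.
\]

\begin{theorem}\label{thm:kernel}
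The kernel $K_\gamma$ has a feature map $\phi_\gamma$ of dimension at most $\Gamma$ and norm at most $1$. If $X$ is $\tau$-smooth of dimension $r$ and $g\in\mathcal G$, then there is a vector $\vv^*$ with $\|\vv^*\|\le\Gamma$ such that
\[
|\vv^*\cdot\phi_\gamma(\sigma(\xx_\oo))-g(\xx)|\le\epsilon\qquad\text{for every $\lambda$-regular pair }(\xx,\oo).
\]
\end{theorem}

\subsection{Regret and mistake bounds}

The approximation in Theorem~\ref{thm:kernel} is pointwise, so the examples may also be chosen by an adversary. Algorithm~\ref{alg} is projected online gradient descent \cite{Zin} with our kernel. It stores $\vv_t$ as a combination of past feature vectors, so a round takes time polynomial in $t$, $d$ and $\gamma$.

\begin{algorithm}[h]
\caption{Gradient descent with the agreement kernel}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\delta,\gamma,\Gamma$ and a horizon $T$. Set $\vv_1=0$ and $\alpha=\Gamma/(L\sqrt T)$.
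\FOR{$t=1$ to $T$}
\STATE Receive $\xx^t_{\oo^t}$, compute its view $\sigma^t$, and predict $\hat y_t=\vv_t\cdot\phi_\gamma(\sigma^t)$.
\STATE Receive $y_t$, and let $\ell'_t$ be a subgradient of $\ell(\cdot,y_t)$ at $\hat y_t$.
\STATE Let $\vv_{t+1}$ be the projection of $\vv_t-\alpha\ell'_t\phi_\gamma(\sigma^t)$ onto the ball of radius $\Gamma$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
Let $X$ be $\tau$-smooth of dimension $r$. On every sequence of $\lambda$-regular examples, Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{g\in\mathcal G}\sum_{t=1}^T\ell(g(\xx^t),y_t)\le L\Gamma\sqrt T+L\epsilon T .
\]
\end{theorem}

For noiseless labels we need no smoothness. The next theorem applies, for example, to unions of low-dimensional subspaces, to sparse combinations from an unknown dictionary, and to the range of an unknown Lipschitz generative model.

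\begin{theorem}\label{thm:any}
Let $X$ be any subset of the unit ball. Let $g:X\to\{\pm1\}$ be such that points with different labels are at distance at least $\epsilon$. Set the parameters by \eqref{eq:param} with $\tau=1$ and $r=0$. On every sequence of $\lambda$-regular examples labeled by $g$, the Perceptron with kernel $K_\gamma$ makes at most $4\Gamma^2$ mistakes.
\end{theorem}

\subsection{Lower bounds}

The first lower bound concerns all fixed feature maps, in the manner of \cite{KSh}, and all statistical query algorithms.

\begin{theorem}\label{thm:lower}
Let $k,b\ge1$, and let $d\ge 4kb$ be a multiple of $2kb$. There is a family of sets $X\subseteq d^{-1/2}\{0,1\}^d$ of size $(b+1)^k$, each with a labeling $g:X\to\{\pm1\}$, for which the following hold with $\lambda^2=1/(b+1)$.
\begin{enumerate}
\item Suppose that a linear space of functions of $\xx_\oo$ contains, for every member of the family, a function within $1/10$ of $g(\xx)$ on all $\lambda$-regular pairs. Then its dimension is at least $\frac1{121}(d/2kb)^{\Omega(k\sqrt b)}$.
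\item Let $b=1$ and $M=(d/2k)^k>64$. A statistical query algorithm with tolerance $M^{-1/3}$ that learns every member to error $1/4$, under every distribution of $\lambda$-regular pairs, makes at least $M^{1/3}/2$ queries.
\end{enumerate}
\end{theorem}

These sets have $H=k\log(b+1)$, so $k\sqrt b$ is of order $H/(\lambda\log(2/\lambda))$. Together with Theorem~\ref{thm:kernel}, this shows that in this range of parameters the least possible dimension of a feature map is $\exp(\tilde\Theta(H/\lambda))$. The proof also shows that the second item persists, with $\lambda^2=1/6$, for labels given by a \emph{linear} classifier of margin $(k+1)^{-1/2}$. On a subspace, KARMA learns such labels in time $d^{O(\log k)}$.

The second lower bound shows that small covering numbers alone do not imply Theorem~\ref{thm:kernel}. Say that a function has \emph{degree} at most $k$ if it is a sum of functions that each depend on at most $k$ attributes. Every predictor $\vv\cdot\phi_\gamma$ has degree at most $\gamma$.

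\begin{theorem}\label{thm:rough}
For infinitely many $d$ there are a subset $X$ of the unit ball and a $3$-Lipschitz function $g:X\to\{\pm1\}$ with the following properties. For all $\delta\le1/2$ we have $\log N(X,\delta)=O(\log d\cdot\log(1/\delta))$. Every function of $\xx_\oo$ that is within $1/2$ of $g(\xx)$ on all $\frac14$-regular pairs has degree $\Omega(d^{1/7})$.
\end{theorem}

\section{Preliminaries and Notations}

\subsection{Notations}
The norm $\|\cdot\|$ is the Euclidean or the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\log$ is to base two. Inequalities between vectors are coordinatewise, and $z_+=\max(z,0)$.

A \emph{$\delta$-net} of $X$ is a set $A\subseteq X$ such that every point of $X$ is within distance $\delta$ of $A$. We let $N(X,\delta)$ be the least size of a $\delta$-net, or $2$ if that size is $1$. A volume argument gives $N(X,\delta)\le(3/\delta)^d$.

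Views belong to $\Sigma^d$, where $\Sigma=(\delta\mathbb Z\cap[-1,1])\cup\{*\}$. We always have $\delta\le1/2$, so $|\Sigma|\le3/\delta$. Degree is meant in the sense defined before Theorem~\ref{thm:rough}. The degree of a product is at most the sum of the degrees, and substituting a function of $\sigma_i$ for the $i$th variable does not raise the degree.

We use Markov's inequality for polynomials repeatedly: a univariate polynomial $q$ of degree $k$ satisfies $\max_I|q'|\le(2k^2/|I|)\max_I|q|$ on every interval $I$.

\subsection{Model Assumptions}

\begin{definition}[$\lambda$-regularity]
A pair $(\xx,\oo)$ is $\lambda$-regular for $X$ if $\xx\in X$ and $\|P_\oo(\xx-\xx')\|\ge\lambda\|\xx-\xx'\|$ for all $\xx'\in X$.
\end{definition}

If $X$ is the unit ball of a subspace, this is the condition of \cite{HLM}, except that they normalize $\|P_\oo\xx\|$ and we normalize $\|\xx\|$. The set $\oo$ only has to preserve distances from its own example.

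\begin{definition}[$\tau$-smoothness]\label{def:smooth}
The set $X$ is $\tau$-smooth of dimension $r$ if it is an $r$-dimensional $C^1$ submanifold of $\reals^d$, possibly with boundary, and the orthogonal projections $Q_\xx$ onto its tangent spaces satisfy
\[
\|(I-Q_\xx)(\xx'-\xx)\|\le\frac{\|\xx'-\xx\|^2}{\tau},\qquad
\|Q_\xx-Q_{\xx'}\|\le\frac{\|\xx'-\xx\|}{\tau}\qquad\text{for all }\xx,\xx'\in X .
\]
\end{definition}

A compact $C^2$ manifold without boundary and of reach at least $\tau$ satisfies the first inequality by \cite{Fed} and the second by \cite{BLW}. For $r=0$ the definition says that distinct points are at distance at least $\tau$.

\section{Learning under $\lambda$-regularity without low rank}

We build the predictor of Theorem~\ref{thm:kernel} from tests for proximity to the points of a net, and from local predictors that are accurate near those points. All proofs are in the appendix.

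\subsection{Testing proximity at all scales}

The following lemma is the main step. Its point is that the exponent in the second item does not depend on $k$.

\begin{lemma}\label{lem:ext}
Let $\mathcal D$ be a nonempty set of at most $N$ vectors in $\reals_{\ge0}^d$, each of $\ell_1$ norm at most $1$. Let $q$ be a univariate polynomial of degree at most $k$ with $|q|\le1$ on $[0,2]$. There is a function $F:\reals^d_{\ge0}\to\reals$ of degree at most $k$ such that
\begin{enumerate}
\item $F(\uu)=q(\|\uu\|_1)$ whenever $\uu\le D$ for some $D\in\mathcal D$;
\item $|F(\uu)|\le(1+k^2\|\uu\|_1)^{\log N}$ for all $\uu$.
\end{enumerate}
\end{lemma}

We apply it to the vector $\uu$ of observed squared differences from $\vc$. Erasing attributes only decreases $\uu$. Hence $N$ vectors $D$ account for all the exponentially many patterns of missing data.

\begin{lemma}\label{lem:test}
Let $X$ be any subset of the unit ball, let $\rho\in(0,1]$, and suppose that $\delta\sqrt d\le\lambda\rho/16$. Put $N=N(X,\delta)$ and $\Lambda=\log(1/\delta)$. For every $\vc\in X$ there is a function $p_\vc:\Sigma^d\to\reals$, of degree $O(\Lambda^3\log N/\lambda)$ and bounded by $N^{O(\Lambda^2)}$, such that the view $\sigma$ of every $\lambda$-regular pair $(\xx,\oo)$ satisfies
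\begin{enumerate}
\item $0\le p_\vc(\sigma)\le1$ if $\|\xx-\vc\|\le\rho$;
\item $p_\vc(\sigma)\ge1-\delta/N$ if $\|\xx-\vc\|\le\lambda\rho/16$;
\item $|p_\vc(\sigma)|\le\delta/N$ if $\|\xx-\vc\|>\rho$.
\end{enumerate}
\end{lemma}

\subsection{Approximating Lipschitz functions on a smooth set}

A signed sum of these tests over a net gives Theorem~\ref{thm:any}. It does not approximate $g$, because the number of tests that accept depends on $\oo$. We correct this with a partition of unity on $X$, which we must then evaluate from the view. On a small piece of a smooth set, $r$ well-chosen observed attributes suffice for this.

\begin{lemma}\label{lem:local}
Let $X$ be $\tau$-smooth of dimension $r$, and let $\zeta\in(0,1/8]$. Put $\kappa=2d/(\lambda\sqrt\zeta)$ and $\rho=\tau/(12\kappa)$. For every $\vc\in X$ and $h:X\to[-1,1]$ there is a function $\hat h:\Sigma^d\to[-1,1]$ of degree $O(r\log(d/\zeta)/\lambda)$ such that the view $\sigma$ of every $\lambda$-regular pair with $\|\xx-\vc\|\le\rho$ satisfies
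\[
|\hat h(\sigma)-h(\xx)|\le2\zeta|h(\xx)|+\sup\big\{|h(\xx')-h(\xx)|:\ \xx'\in X,\ \|\xx'-\xx\|\le4\kappa\delta\sqrt d\big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:approx}
Let $X$ be $\tau$-smooth of dimension $r$, let $g\in\mathcal G$, and let the parameters be as in \eqref{eq:param}. There is a function $f:\Sigma^d\to[-2^\gamma,2^\gamma]$ of degree at most $\gamma$ with $|f(\sigma(\xx_\oo))-g(\xx)|\le\epsilon$ for all $\lambda$-regular pairs.
\end{lemma}

\subsection{Improper learning with the agreement kernel}

The function $f$ depends on $X$ in a complicated way. The learner needs only its degree and its bound. Define
\[
\phi(\sigma)=(1+d)^{-1/2}\big(1,\ (\ind[\sigma_i=z])_{i\in[d],\,z\in\Sigma\setminus\{*\}}\big),\qquad \phi_\gamma=\phi^{\otimes\gamma}.
\]
Then $\phi_\gamma(\sigma)\cdot\phi_\gamma(\sigma')=K_\gamma(\sigma,\sigma')\le1$, and $\phi_\gamma$ has at most $(3d/\delta)^\gamma$ coordinates.

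\begin{lemma}\label{lem:norm}
Every $f:\Sigma^d\to[-B,B]$ of degree at most $\gamma$ equals $\vv\cdot\phi_\gamma$ for some $\vv$ with $\|\vv\|\le B(5d/\delta)^\gamma$.
\end{lemma}

\section{Discussion and future work}

Regularity suffices for learning with adversarially missing attributes on nonlinear sets. What linearity adds is that the dimension of the data stays out of the exponent. It would be interesting to have one bound that contains both results, for example for unions of a few subspaces of high rank.

Our bounds are asymptotic, and we make no claim that they are practical. The upper and lower bounds on the exponent differ by a polylogarithmic factor, which we have not tried to optimize.

Theorem~\ref{thm:rough} rules out low-degree uniform approximation on rough sets, but it does not rule out other algorithms. We leave open whether agnostic learning in time $\exp(\tilde O(H/\lambda))$ is possible on every set.

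\appendix
\section{Proofs of the lemmas and theorems}

\subsection{A technical claim}

The following constructions are standard.

\begin{claim}\label{cl:poly}
For $\eta\in(0,1/2]$ there are polynomials $q$ and $\psi$ of degree $O(\log(1/\eta)/\lambda)$ such that
\begin{enumerate}
\item $0\le q\le1$ on $[0,2]$, $\;q\ge1-\eta$ on $[0,\lambda^2/400]$, and $q\le\eta$ on $[\lambda^2/16,2]$;
\item $\psi(t)\ge0$ and $t\psi(t)\le1$ on $[0,2]$, and $t\psi(t)\ge1-\eta$ on $[\lambda^2/16,2]$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $n=\lceil10/\lambda\rceil\le11/\lambda$, let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$, and set
\[
\pi(t)=\frac{1-\mathcal T_n(1-t)}{n^2t}.
\]
This is a polynomial with $\pi(0)=1$ and $0\le\pi\le1$ on $[0,2]$. On $[\lambda^2/16,2]$ we have $\pi(t)\le2/(n^2t)\le1/3$. On $[0,\lambda^2/400]$ Markov's inequality gives $\pi(t)\ge1-n^2t\ge2/3$.

Put $b=\lceil18\ln(1/\eta)\rceil$. By Hoeffding's inequality, $q=\sum_{j>b/2}\binom bj\pi^j(1-\pi)^{b-j}$ satisfies the first item. The polynomial $\psi(t)=(1-\pi(t)^b)/t$ satisfies the second.
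\end{proof}

\subsection{Proof of Lemma \ref{lem:ext}}

For a nonempty $V\subseteq\mathcal D$, let $m^V_i$ be the $\lceil|V|/2\rceil$-th largest of the numbers $D_i$, $D\in V$. Define
\[
V_i=\{D\in V:D_i>m^V_i\},\qquad t_V(\uu)=\sum_i\min(u_i,m_i^V).
\]
Then $|V_i|\le|V|/2$. At least half of the members of $V$ have $D_i\ge m^V_i$, so
\[
\sum_i m^V_i\le\frac2{|V|}\sum_{D\in V}\|D\|_1\le2 .
\]
Write $t=\|\uu\|_1$. For \emph{every} $\uu\ge0$ we therefore have
\begin{equation}\label{eq:split}
t_V(\uu)\in[0,2],\qquad t-t_V(\uu)=\sum_i(u_i-m^V_i)_+ .
\end{equation}

Let $q[z_0,\dots,z_j]$ denote the divided difference of $q$. It is a polynomial of total degree at most $k-j$ in its arguments, and it vanishes if $j>k$. For a list $z$ of real numbers, possibly empty, define by recursion on $|V|$
\[
F_V(z;\uu)=q[z,t_V(\uu)]+\sum_{i:\,V_i\ne\emptyset}(u_i-m^V_i)_+\;F_{V_i}\big(z,t_V(\uu);\uu\big).
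\]
We take $F=F_{\mathcal D}$ with the empty list.

\emph{Exactness.} We show by induction on $|V|$ that $F_V(z;\uu)=q[z,t]$ whenever $\uu\le D$ for some $D\in V$. If $(u_i-m^V_i)_+>0$, then $D_i>m^V_i$, so $D\in V_i$. Thus $V_i$ is nonempty, and by induction $F_{V_i}(z,t_V;\uu)=q[z,t_V,t]$. By \eqref{eq:split} and the recurrence for divided differences,
\[
F_V(z;\uu)=q[z,t_V]+(t-t_V)\,q[z,t_V,t]=q[z,t].
\]
This argument includes the base case $|V|=1$, in which no such $i$ exists and $t=t_V$.

\emph{Degree and growth.} Unrolling the recursion gives
\[
F(\uu)=\sum_{j\ge0}\ \sum_{i_1,\dots,i_j}\ q\big[t_{V^0}(\uu),\dots,t_{V^j}(\uu)\big]\prod_{l=1}^j\big(u_{i_l}-m^{V^{l-1}}_{i_l}\big)_+ ,
\]
where $V^0=\mathcal D$, $V^l=(V^{l-1})_{i_l}$, and only sequences with $V^j\ne\emptyset$ occur. For these, $j\le\log N$. Each $t_V$ has degree at most one, so each term has degree at most $(k-j)+j=k$.

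All the nodes lie in $[0,2]$ by \eqref{eq:split}. The mean value theorem for divided differences and $j$ applications of Markov's inequality bound the divided difference by $\max_{[0,2]}|q^{(j)}|/j!\le k^{2j}$. The products sum over $i_1,\dots,i_j$ to at most $t^j$. Hence
\[
|F(\uu)|\le\sum_{j=0}^{\lfloor\log N\rfloor}(k^2t)^j\le(1+k^2t)^{\log N}.
\]
\qed

\subsection{Proof of Lemma \ref{lem:test}}

Fix a $\delta$-net $A$ of size at most $N$. For $\sigma\in\Sigma^d$ let $u_i=(\sigma_i-c_i)^2$ if $\sigma_i\ne*$, let $u_i=0$ otherwise, and put $t=\|\uu\|_1$. For $\va\in A$ define $D^\va\in\reals^d$ by $D^\va_i=(|a_i-c_i|+2\delta)^2$.

\emph{Construction.} Let $s=\lceil\log(2/\rho)\rceil$, and note that $s\le\Lambda$. For $l=1,\dots,s$ put $\rho_l=2^l\rho$, $\Delta_l=2\rho_l^2$ and
\[
\mathcal D_l=\{D^\va/\Delta_l:\ \va\in A,\ \|D^\va\|_1\le\Delta_l\}.
\]
This set is nonempty, as a net point within $\delta$ of $\vc$ qualifies. Let $q$ be the polynomial of Claim~\ref{cl:poly} for $\eta=N^{-C_1\Lambda^2}$, where the constant $C_1$ is chosen below, and let $k$ be its degree. Let $F_l$ be given by Lemma~\ref{lem:ext} for $\mathcal D_l$ and $q$. Define
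\[
p_\vc(\sigma)=\prod_{l=1}^sF_l(\uu/\Delta_l).
\]

\emph{Degree and bound.} On all of $\Sigma^d$ we have $t\le4d$, so $t/\Delta_l\le d/(2\rho^2)\le1/(512\delta^2)$. By Lemma~\ref{lem:ext}, every factor is at most $(k/\delta)^{2\log N}$ in absolute value. So every product of some of the factors is at most
\[
W=(k/\delta)^{2s\log N}
\]
in absolute value. Now $k=O(C_1\Lambda^2\log N/\lambda)$. We have $\log N\le2d\Lambda$ and $d\le\delta^{-2}$, and both $\Lambda$ and $1/\lambda$ are at most $1/\delta$. Hence $k=O(C_1\delta^{-6})$, and
\[
\log(WN/\delta)=O\big(\Lambda(\Lambda+\log C_1)\log N\big).
\]
For a large absolute constant $C_1$ this is at most $C_1\Lambda^2\log N$. Since $W\ge s$, we get
\begin{equation}\label{eq:eta}
s\eta\le W\eta\le\delta/N .
\end{equation}
Thus $|p_\vc|\le W\le N^{C_1\Lambda^2}$, and $p_\vc$ has degree at most $sk=O(\Lambda^3\log N/\lambda)$.

\emph{Correctness.} Let $\sigma$ be the view of a regular pair. Put $R=\|\xx-\vc\|\le2$ and $\omega=\delta\sqrt d\le\lambda\rho/16$. Regularity and the bound on the rounding error give
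\begin{equation}\label{eq:t}
\lambda R-\omega\le\sqrt t\le R+\omega .
\end{equation}
Choose $\va\in A$ within $\delta$ of $\xx$. Then $\uu\le D^\va$ and $\|D^\va\|_1^{1/2}\le\|\va-\vc\|+2\omega\le R+3\omega$. If $R\le\rho_l$, it follows that $t\le\|D^\va\|_1\le\Delta_l$, and so
\begin{equation}\label{eq:exact}
F_l(\uu/\Delta_l)=q(t/\Delta_l)\in[0,1].
\end{equation}

If $R\le\rho$, then \eqref{eq:exact} holds for every $l$. This proves the first item.

If $R\le\lambda\rho/16$, then \eqref{eq:t} gives $t/\Delta_l\le\lambda^2/512$ for every $l$. Every factor is then at least $1-\eta$, and \eqref{eq:eta} gives the second item.

If $R>\rho$, choose $l$ with $\rho_l/2<R\le\rho_l$. By \eqref{eq:t} we have $\sqrt t\ge\frac{15}{32}\lambda\rho_l$, so $t/\Delta_l\ge\lambda^2/16$. By \eqref{eq:exact} the $l$th factor lies in $[0,\eta]$. The other factors contribute at most $W$, and \eqref{eq:eta} gives the third item. \qed

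\subsection{Proof of Lemma \ref{lem:local}}

If $r=0$, then $\vc$ is the only point of $X$ within distance $\rho<\tau$ of $\vc$, and the constant $h(\vc)$ works. Let $r\ge1$. Let $U$ be a $d\times r$ matrix whose columns are an orthonormal basis of the tangent space at $\vc$. For $J\subseteq[d]$ write $U_J=P_JU$. For $\sigma\in\Sigma^d$ let $\oo$ be the set of its entries other than $*$, and let $G=U_\oo^\top U_\oo$. Then $0\preceq G\preceq I$, and the entries of $G$ have degree at most one in $\sigma$.

\emph{Charts.} Call a set $J$ of size $r$ \emph{good} if $U_J$ is invertible and $\|U_J^{-1}\|\le\kappa$. Let $\xx,\xx'\in X$ be within $\rho$ of $\vc$, and put $\vv=\xx'-\xx$. Smoothness gives
\[
\|(I-Q_\vc)\vv\|\le\|(I-Q_\xx)\vv\|+\|Q_\xx-Q_\vc\|\,\|\vv\|\le\frac{3\rho}{\tau}\|\vv\| .
\]
So for good $J$,
\[
\|P_J\vv\|\ge\frac{\|Q_\vc\vv\|}{\kappa}-\|(I-Q_\vc)\vv\|\ge\Big(\frac1\kappa-\frac{6\rho}\tau\Big)\|\vv\|=\frac{\|\vv\|}{2\kappa}.
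\]
In particular, if $\xx$ and $\xx'$ have the same rounded values on $J$, then
\begin{equation}\label{eq:chart}
\|\xx-\xx'\|\le4\kappa\delta\sqrt d .
\end{equation}
Define $h_J(\sigma)=h(\xx')$, where $\xx'$ is a point of $X$ within $\rho$ of $\vc$ whose rounded values on $J$ equal $\sigma_J$. We fix one such point for each value of $\sigma_J$, and put $h_J(\sigma)=0$ if there is none.

\emph{Weights.} Let $\psi$ be given by Claim~\ref{cl:poly} with $\eta=\zeta/d$. For $|J|=r$ set
\[
w_J(\sigma)=\ind[J\subseteq\oo]\,\det(U_J)^2\,\det\psi(G),\qquad\qquad \hat h=\sum_{J\text{ good}}w_Jh_J .
\]
The degree of $\hat h$ is at most $r+r\deg\psi$. The weights are nonnegative, and by the Cauchy--Binet formula $\sum_Jw_J=\det(G\psi(G))\le1$. Hence $|\hat h|\le1$ on all of $\Sigma^d$.

Now let $(\xx,\oo)$ be regular with $\|\xx-\vc\|\le\rho$. Up to sign, every tangent direction at $\xx$ is a limit of directions $\xx'-\xx$ with $\xx'\in X$. So $\|P_\oo Q_\xx\vv\|\ge\lambda\|Q_\xx\vv\|$ for all $\vv$. If $\vv$ is tangent at $\vc$, then $\|\vv-Q_\xx\vv\|\le(\rho/\tau)\|\vv\|$, and therefore
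\[
\|P_\oo\vv\|\ge(\lambda-2\rho/\tau)\|\vv\|\ge\lambda\|\vv\|/2 .
\]
Thus $G\succeq(\lambda^2/4)I$, and $\sum_Jw_J\ge(1-\zeta/d)^r\ge1-\zeta$.

We bound the weight of the sets that are not good as in \cite{AB}. For invertible $U_J$, the number $\det(U_J)^2\|U_J^{-1}\|_F^2$ is the sum of the squared minors of $U_J$ of order $r-1$. Each minor of $U_\oo$ of that order occurs for at most $d$ sets $J$. By Cauchy--Binet, the squares of all these minors of $U_\oo$ sum to $\det G\cdot\tr G^{-1}$. Consequently
\[
\sum_{J:\,w_J>0}w_J\|U_J^{-1}\|_F^2\le d\,\det(G\psi(G))\,\tr G^{-1}\le\frac{4d^2}{\lambda^2}=\zeta\kappa^2 .
\]
The sets that are not good therefore have total weight at most $\zeta$. So the good sets have total weight in $[1-2\zeta,1]$.

For a good $J\subseteq\oo$, the point $\xx$ itself is a candidate in the definition of $h_J(\sigma)$. Hence $h_J(\sigma)=h(\xx')$ for some $\xx'$ that satisfies \eqref{eq:chart}. Summing with the weights proves the lemma. \qed

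\subsection{Proof of Lemma \ref{lem:approx}}

Let $\zeta=\epsilon/8$, and take $\kappa$ and $\rho$ from Lemma~\ref{lem:local}. Put $N=N(X,\delta)$ and $\theta=32\ln(N/\zeta)/(\lambda\rho)$, and note that $\theta\ge1/\tau$. The numbers $\kappa$, $1/\rho$ and $1/\zeta$ are bounded by fixed powers of $2d/(\lambda\epsilon\tau)$, and $\ln N\le d\ln(3/\delta)$. So for a large constant $C$ in \eqref{eq:param},
\begin{equation}\label{eq:small}
\delta\le\zeta,\qquad\delta\sqrt d\le\lambda\rho/32,\qquad\theta\cdot4\kappa\delta\sqrt d\le\zeta/4 .
\end{equation}

Let $A$ be a $\delta$-net of size at most $N$, and consider the partition of unity
\[
\varphi_\va(\xx)=\frac{e^{-\theta\|\xx-\va\|}}{\sum_{\va'\in A}e^{-\theta\|\xx-\va'\|}},\qquad\va\in A .
\]
For $\xx\in X$ the denominator is at least $e^{-\theta\delta}\ge e^{-\theta\lambda\rho/32}$. Hence
\begin{equation}\label{eq:tail}
\sum_{\va:\ \|\xx-\va\|>\lambda\rho/16}\varphi_\va(\xx)\le Ne^{-\theta\lambda\rho/32}=\zeta .
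\end{equation}

Let $h_\va=\varphi_\va g$. The function $\ln\varphi_\va$ is $2\theta$-Lipschitz and $g$ is $\theta$-Lipschitz. So if $\|\xx'-\xx\|\le4\kappa\delta\sqrt d$, then \eqref{eq:small} gives
\[
|h_\va(\xx')-h_\va(\xx)|\le(e^{\zeta/2}-1+\zeta/4)\,\varphi_\va(\xx)\le2\zeta\varphi_\va(\xx).
\]
Let $\hat h_\va$ be given by Lemma~\ref{lem:local} for the center $\va$ and the function $h_\va$. On regular pairs with $\|\xx-\va\|\le\rho$ it satisfies $|\hat h_\va(\sigma)-h_\va(\xx)|\le4\zeta\varphi_\va(\xx)$. With $p_\va$ from Lemma~\ref{lem:test}, define
\[
f=\sum_{\va\in A}p_\va\hat h_\va .
\]
Its degree is $O(H\log^3(1/\delta)/\lambda)$, and $|f|\le N^{O(\log^2(1/\delta))}$. For large $C$ these are at most $\gamma$ and $2^\gamma$.

For a regular pair, Lemma~\ref{lem:test} and the bound $|\hat h_\va|\le1$ give
\[
|p_\va(\sigma)\hat h_\va(\sigma)-h_\va(\xx)|\le
\begin{cases}
\delta/N+4\zeta\varphi_\va(\xx)&\text{if }\|\xx-\va\|\le\lambda\rho/16,\\
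3\varphi_\va(\xx)&\text{if }\lambda\rho/16<\|\xx-\va\|\le\rho,\\
\delta/N+\varphi_\va(\xx)&\text{if }\|\xx-\va\|>\rho .
\end{cases}
\]
We sum over $\va$, using $\sum_\va h_\va=g$ and \eqref{eq:tail}. The result is $|f(\sigma)-g(\xx)|\le\delta+4\zeta+3\zeta\le\epsilon$. \qed

\subsection{Proof of Lemma \ref{lem:norm}}

For $J\subseteq[d]$, let $\sigma^J$ be $\sigma$ with its entries outside $J$ replaced by $*$. Put
\[
f_I(\sigma)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(\sigma^J).
\]
By M\"obius inversion, $f=\sum_If_I$. The function $f_I$ depends only on $\sigma_I$, and it vanishes if $\sigma_i=*$ for some $i\in I$. It vanishes identically if $|I|>\gamma$, because a function of at most $\gamma$ attributes ignores some element of $I$. In the remaining cases $|f_I|\le2^\gamma B$.

So $f$ is a linear combination, with coefficients bounded by $2^\gamma B$, of the indicators $\ind[\sigma_I=z]$, where $|I|\le\gamma$ and $z\in(\Sigma\setminus\{*\})^I$. Each of these is $(1+d)^{\gamma/2}$ times a coordinate of $\phi_\gamma$. Therefore
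\[
\|\vv\|\le2^\gamma B\,(1+d)^{\gamma/2}(3d/\delta)^{\gamma/2}\le B(5d/\delta)^\gamma .
\]
\qed

\subsection{Proofs of Theorems \ref{thm:kernel} and \ref{thm:regret}}

Theorem~\ref{thm:kernel} follows from Lemma~\ref{lem:approx} and Lemma~\ref{lem:norm} with $B=2^\gamma$.

The functions $\vv\mapsto\ell(\vv\cdot\phi_\gamma(\sigma^t),y_t)$ are convex and $L$-Lipschitz. By the standard bound for projected gradient descent \cite{Zin}, the regret against any $\vv^*$ with $\|\vv^*\|\le\Gamma$ is at most
\begin{equation}\label{eq:ogd}
\frac{\Gamma^2}{2\alpha}+\frac{\alpha L^2T}{2}=L\Gamma\sqrt T .
\end{equation}
For $g\in\mathcal G$, the vector $\vv^*$ of Theorem~\ref{thm:kernel} loses at most $L\epsilon$ more than $g$ in each round. This proves Theorem~\ref{thm:regret}. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:binary}}

Write $\mathcal L(\vv)=\E\,\ell(\vv\cdot\phi_\gamma(\sigma(\xx_\oo)),y)$. Choose $g\in\mathcal G$ whose risk is within $L\epsilon$ of the infimum, and take $\vv^*$ from Theorem~\ref{thm:kernel}. Then $\mathcal L(\vv^*)$ exceeds the infimum by at most $2L\epsilon$.

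Run Algorithm~\ref{alg} on the sample with $T=m$, and return the predictor given by $\bar\vv=\frac1m\sum_t\vv_t$. In round $t$, the difference between the losses of $\vv_t$ and $\vv^*$ is at most $2L\Gamma$ in absolute value. Its conditional mean is $\mathcal L(\vv_t)-\mathcal L(\vv^*)$. By convexity, \eqref{eq:ogd} and Azuma's inequality, with probability at least $1-\beta$,
\[
\mathcal L(\bar\vv)-\mathcal L(\vv^*)\le\frac{L\Gamma}{\sqrt m}+4L\Gamma\sqrt{\frac{2\ln(1/\beta)}m}.
\]
This is at most $L\epsilon$ for the stated $m$, which proves the theorem.

For the corollary, scale $X$ by $d^{-1/2}$ and take $r=0$, $\tau=1/(2\sqrt d)$ and $H=\log N$. Then $\mathcal G$ contains every function $X\to\{\pm1\}$. Use the loss $|\hat y-y|$, under which the risk of such a function is twice its error. Clip the learned $f$ to $[-1,1]$ and predict $+1$ with probability $(1+f)/2$. The error of this classifier is at most half the risk of $f$, so its excess error is at most $3\epsilon/2$. \qed

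\subsection{Proof of Theorem \ref{thm:any}}

Apply Lemma~\ref{lem:test} with $\rho=\epsilon/2$. Its hypothesis on $\delta$ holds for large $C$. Let $A$ be a $\delta$-net of size at most $N=N(X,\delta)$, and put $f=\sum_{\va\in A}g(\va)p_\va$.

Consider a regular pair. The net points within $\rho$ of $\xx$ have the label $g(\xx)$, and their tests are nonnegative. One of them is within $\delta\le\lambda\rho/16$ of $\xx$, and its test is at least $1-\delta/N$. The other net points contribute at most $\delta$ in total. Hence $g(\xx)f(\sigma)\ge1-2\delta\ge1/2$.

For large $C$ the function $f$ has degree at most $\gamma$ and is bounded by $2^\gamma$. By Lemma~\ref{lem:norm}, the feature vectors of the examples are separated with margin $1/(2\Gamma)$. They have norm at most one, so the Perceptron makes at most $4\Gamma^2$ mistakes. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use three known results. For $\chi:\{0,1\}^t\to\{\pm1\}$, let $\widetilde\deg(\chi)$ be the least degree of a real polynomial within $1/5$ of $\chi$ at every point.
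\begin{enumerate}
\item[(a)] The parity of $k$ disjoint copies of OR on $b$ bits has $\widetilde\deg=\Omega(k\sqrt b)$. This combines the bound for OR in \cite{NS} with the direct sum theorem of \cite{She12}.
\item[(b)] Let $n>t$ be a multiple of $t$, and split $[n]$ into $t$ equal parts. Let $V$ range over the sets with one element in each part, $w$ over $\{0,1\}^t$, and $z$ over $\{0,1\}^n$. Every matrix entrywise within $1/10$ of $[\chi(z_V\oplus w)]_{z,(V,w)}$ has rank at least $\frac1{121}(n/t)^{\widetilde\deg(\chi)}$ \cite[Theorem 1.4]{She11}.
\item[(c)] Suppose that a class contains $M\ge16$ Boolean functions that are pairwise orthogonal under the input distribution. Then learning it to error less than $1/2-M^{-1/3}$, with tolerance $M^{-1/3}$, takes at least $M^{1/3}/2$ statistical queries \cite{BFJ}.
\end{enumerate}

Let $n=d/2$ and $t=kb$, and let $\chi$ be the function in (a). Index the attributes by $[n]\times\{0,1\}$. For $z\in\{0,1\}^n$ let $\oo(z)=\{(i,z_i):i\in[n]\}$.

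The family has one member for each pair $(V,w)$. The string $z_V\oplus w$ consists of $k$ blocks of $b$ bits. The \emph{type} of $z$ is the element of $[b+1]^k$ that lists the position of the first $1$ in each block, with $b+1$ standing for a block of zeros. The type determines $\chi(z_V\oplus w)$. Having a given type $j$ is a conjunction of conditions of the form $z_i=e$. Let $\xx^j$ equal $d^{-1/2}$ at the attribute $(i,1-e)$ for each of these conditions, and zero elsewhere. Let $X$ be the set of all $\xx^j$, and let $g(\xx^j)$ be the value of $\chi$ on type $j$.

If $z$ has type $j$, then $\xx^j$ vanishes on $\oo(z)$. Let $j'$ be another type. In each block where $j$ and $j'$ agree, so do the two vectors. In each block where they differ, the vectors differ in at most $b+1$ attributes. At least one of these is observed, because $z$ violates a condition of $j'$ in that block. So $(\xx^j,\oo(z))$ is $\lambda$-regular with $\lambda^2=1/(b+1)$.

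The incomplete vector of this pair is zero on $\oo(z)$ and $*$ elsewhere. It depends only on $z$, and its label is $\chi(z_V\oplus w)$. A linear space as in the first item thus yields a matrix as in (b), of rank at most the dimension of the space. The first item follows from (a) and (b).

For the second item take $b=1$, $w=0$ and a uniformly random $z$. The labels are $M$ distinct parities of $z$, and the law of the incomplete vector is the same for all of them. So (c) applies.

Finally, we justify the remark on linear labels. For $b=1$, rescale the $k$ nonzero attributes of $\xx^j$ to $(k+1)^{-1/2}$, and append an attribute equal to $g(\xx^j)(k+1)^{-1/2}$ that is never observed. The label is now linear with margin $(k+1)^{-1/2}$. Two types that differ in $s\ge1$ blocks have squared distance at most $(2s+4)/(k+1)$, of which $s/(k+1)$ is observed. So the pairs are regular with $\lambda^2=1/6$, and the learner has the same information as before. \qed

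\subsection{Proof of Theorem \ref{thm:rough}}

\emph{The set.} Let $n\ge2$ and $M=8n^3$. The attributes come in $n+1$ levels. Level $l\le n$ consists of the triples $(l,i,j)$ with $i,j\in[M]$, and level $n+1$ of the pairs $(n+1,i)$. Thus $d=nM^2+M=\Theta(n^7)$.

For a path $a=(a_0,\dots,a_n)\in[M]^{n+1}$, let $\xx^a$ equal $2^{-l}$ at $(l,a_{l-1},a_l)$ for each $l\le n$, equal $2^{-n-1}$ at $(n+1,a_n)$, and vanish elsewhere. Let $X$ be the set of these vectors. Put $g(\xx^a)=1$ if $a_0=1$, and $g(\xx^a)=-1$ otherwise. Points with different labels are at distance at least $1/\sqrt2$, so $g$ is $3$-Lipschitz. Paths that share $a_0,\dots,a_l$ give points within distance $2^{-l}$. Hence $N(X,2^{-l})\le M^{l+1}$, which is the stated bound on the covering numbers.

\emph{The missing attributes.} Given $a$ and any sets $S_1,\dots,S_n\subseteq[M]$ with $a_l\in S_l$, hide the attributes $(l,a_{l-1},j)$ for all $l\le n$ and $j\in S_l$, together with $(n+1,a_n)$. All observed values are then zero.

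Suppose that $a'$ first differs from $a$ at index $l$. Then $\|\xx^a-\xx^{a'}\|^2\le\frac83\,4^{-l}$. The nonzero attribute of $\xx^{a'}$ at level $l+1$ is observed, and it contributes $4^{-l-1}$. Since $3/32>1/16$, the pair is $\frac14$-regular.

\emph{A signed measure.} We use a version of the dual polynomial for OR \cite{Spa}. Let $p$ be a univariate polynomial of degree less than $n$, and let $B=\max_{[0,M]}|p|$. Markov's inequality gives $|p'|\le B/(4n)$ on $[0,M]$. Every point of this interval is within distance $1$ of $[M]$, so
\[
|p(0)|\le B\le\Big(1-\frac1{4n}\Big)^{-1}\max_{s\in[M]}|p(s)| .
\]
By the Hahn--Banach theorem there is $\nu:[M]\to\reals$ with $\|\nu\|_1\le(1-\frac1{4n})^{-1}$ such that $\sum_s\nu(s)p(s)=p(0)$ for all such $p$. In particular $\sum_s\nu(s)=1$.

Give each pair $(S,j)$ with $j\in S\subseteq[M]$ the weight $\nu(|S|)/\big(|S|\binom M{|S|}\big)$. Let $\mu$ be the product of $n$ copies of this signed measure, on the tuples $(S_l,a_l)_{l=1}^n$. It has total mass $1$ and total variation at most $(1-\frac1{4n})^{-n}\le4/3$. Together with a value of $a_0$, each tuple defines a regular pair.

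\emph{Low-degree functions do not see $a_0$.} On these pairs, a function $f$ of degree less than $n$ is a polynomial of degree less than $n$ in the indicators of hidden attributes. For $l\le n$, the indicator of $(l,i,j)$ is $\ind[a_{l-1}=i]\,\ind[j\in S_l]$.

Consider one monomial. If it contains no attribute of level $1$, it does not depend on $a_0$. Otherwise, since it misses one of the levels $1,\dots,n$, there is $l<n$ such that it meets level $l$ and misses level $l+1$. It then depends on $(S_l,a_l)$ only through a factor $\ind[R\subseteq S_l]$, where $1\le|R|<n$. The integral of this factor is
\[
\sum_s\nu(s)\binom s{|R|}\Big/\binom M{|R|}=0,
\]
because $\binom s{|R|}$ is a polynomial in $s$ of degree less than $n$ that vanishes at $0$. It follows that $\int f\,d\mu$ does not depend on $a_0$.

If $f$ were within $1/2$ of $g$, this integral would be at least $1-\frac12\cdot\frac43=\frac13$ for $a_0=1$, and at most $-\frac13$ for $a_0=2$. So every such $f$ has degree at least $n=\Omega(d^{1/7})$. \qed

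\end{document}
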